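# Strongly polynomial separation for two-stage robust shift scheduling with correlated deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-stage robust shift scheduling model of Mattia, Rossi, Servilio and Smriglio. In this model at most $\Gamma$ of $m$ staffing levels deviate, each by at most $\overline D$, and consecutive deviations have bounded differences. Those authors separate the Benders inequalities in pseudo-polynomial time $O(\Gamma\overline D^2m)$ and leave the complexity of separation open. We give a strongly polynomial algorithm running in time $O(m\Gamma^2\log(\Gamma+1))$, for arbitrary period-dependent bounds and reallocation costs. The LP relaxation is therefore solvable in polynomial time. For shifts without breaks and no side constraints, we also prove that the integer problem is strongly NP-hard. In that setting a schedule is computable in polynomial time within an additive error that depends only on the unit reallocation costs and equals the worst-case integrality gap.

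**Keywords:** Shift scheduling; Two-stage robust optimization; Separation problem; Strongly polynomial algorithm

## 1. Introduction

A call center fixes its shifts before it knows how many agents each time period will require. If the requirements are known and shifts have no breaks, an optimal schedule is found by a network flow computation [12]. If they are uncertain, managers correct the schedule during the day by transferring agents between front and back office. Planning against the worst case of these corrections is a two-stage robust problem with right-hand-side uncertainty. Such problems are commonly solved by generating worst case realizations one at a time (see [9,16] for workforce applications). This *separation* step is strongly NP-hard in general [10].

Mattia, Rossi, Servilio and Smriglio [9] study three uncertainty sets on a horizon of $m$ periods. The set $U_\Gamma$ allows deviations in at most $\Gamma$ periods, in the spirit of [2]. The set $U_\Delta$ bounds the difference between consecutive deviations. Their intersection $U_{\Gamma\Delta}$ is the set recommended for practice. For $U_\Gamma$, separation reduces to sorting. For the other two sets, [9] computes longest paths in a graph with a node for every period and every possible deviation. The running time thus depends on the largest deviation $\overline D$, and the complexity of separation for $U_{\Gamma\Delta}$ is stated there as open. We are not aware of a later improvement.

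Related problems have been studied in other fields. Goldberg, Poss and Shtern [5] consider uncertainty sets defined by pairwise differences and maximize *linear* functions over them by minimum cost flow. Separable convex functions can be *minimized* efficiently under bounds on consecutive differences, as in Lipschitz regression [1] and unit commitment with ramping [3]. Separation instead requires *maximizing* such a function. Kolmogorov, Pock and Rolínek [8] handle nonconvex piecewise linear costs when differences are penalized by their absolute value. Their polynomial bound uses the fact that this penalty never increases the number of breakpoints of the value function. A hard bound on differences lacks this property, since it splits local maxima into plateaus.

Here we show that separation is strongly polynomial. The comparison with [9] is as follows.

| Problem | Result in [9] | This paper |
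|---|---|---|
| Separation for $U_\Delta$ | $O(\overline D^2m)$ | $O(m^2\log(m+1))$ |
| Separation for $U_{\Gamma\Delta}$ | $O(\Gamma\overline D^2m)$ | $O(m\Gamma^2\log(\Gamma+1))$ |
| LP relaxation, both sets | pseudo-polynomial | polynomial |

The value function over $k$ consecutive periods is the maximum of $2^k$ concave functions, one for each pattern of understaffing and overstaffing. We prove that $k+1$ of them suffice, and that they can be selected period by period. The monotonicity behind the selection is of the kind studied by Topkis [14]. We also borrow the storage of piecewise linear functions in search trees from [1], and the decomposition of the horizon into active runs from [3].

Section 2 recalls the model, and Section 3 develops the main tool. Section 4 presents the separation algorithm. Section 5 treats the hardness and approximation of the integer problem. Section 6 examines variants of the uncertainty set, and Section 7 concludes.

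## 2. The robust shift scheduling model

Let $T=\{1,\dots,m\}$ be the set of periods and $J=\{1,\dots,n\}$ the set of shifts. Each shift $j$ is a nonempty interval of periods with rational cost $c_j\ge0$, and $\mathbf A$ is the period–shift incidence matrix. A schedule is any vector $\mathbf x\in\mathbb Z^n_+$; we impose no side constraints. One missing agent in period $t$ costs $w^u_t$ and one excess agent costs $w^o_t$, both positive rationals. Put
$$\phi_t(e)=\max\{w^u_te,\,-w^o_te\}.$$
For a set $U$ of possible staffing levels, the robust problem of [9] is
$$\min_{\mathbf x\in\mathbb Z^n_+}\ \mathbf c^\top\mathbf x+W_{\mathbf x}(U),\qquad W_{\mathbf x}(U)=\max_{\mathbf b\in U}\sum_{t\in T}\phi_t\big(b_t-(\mathbf{Ax})_t\big).\tag{1}$$

### 2.1. The uncertainty sets

We are given integer nominal levels $\tilde b_t$, nonnegative integers $D_t$ and $\Delta_t$, and a budget $\Gamma\in\{1,\dots,m\}$. Let $\overline D=\max_tD_t$. The set $U_\Delta$ consists of the vectors $\tilde{\mathbf b}+\boldsymbol\delta$ with $\boldsymbol\delta\in\mathbb Z^m$ and
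$$|\delta_t|\le D_t,\qquad|\delta_t-\delta_{t-1}|\le\Delta_t.\tag{2}$$
The first condition holds for $t\in T$ and the second for $t\in T\setminus\{1\}$. The set $U_{\Gamma\Delta}$ requires in addition that $\boldsymbol\delta$ have at most $\Gamma$ nonzero entries.

We add dummy periods $0$ and $m+1$, with $D_0=D_{m+1}=0$, $\Delta_1=D_1$ and $\Delta_{m+1}=D_m$. Imposing (2) for $t=1,\dots,m+1$, with $\delta_0=0$, then leaves both sets unchanged.

### 2.2. Benders reformulation

The reformulation in [9] minimizes $\mathbf c^\top\mathbf x+\lambda$ subject to
$$\lambda\ge\sum_{t\in T}\big(b_t-(\mathbf{Ax})_t\big)y_t\qquad\mathbf b\in U,\quad\mathbf y\in\prod_{t\in T}\{-w^o_t,w^u_t\}.\tag{3}$$
Its LP relaxation allows $\mathbf x\in\mathbb R^n_+$. Given a rational point $(\mathbf x,\lambda)$, the separation problem (SEP) asks for a violated inequality (3), if one exists.

Let $\mathbf r=\mathbf{Ax}-\tilde{\mathbf b}$, write $e^+=\max\{e,0\}$, and define
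$$f_t(z)=\phi_t(z-r_t)=w^o_t(r_t-z)+(w^u_t+w^o_t)(z-r_t)^+.\tag{4}$$
Period $m+1$ has zero weights, so $f_{m+1}\equiv0$. Then
$$W_{\mathbf x}(U)=\max\Big\{\sum_{t\in T}f_t(\delta_t):\tilde{\mathbf b}+\boldsymbol\delta\in U\Big\}.\tag{5}$$
A maximizer of (5) gives a most violated inequality (3): take $y_t=w^u_t$ if $\delta_t\ge r_t$, and $y_t=-w^o_t$ otherwise. It therefore suffices to solve (5). Our time bounds count arithmetic operations and comparisons, and omit the $O(n+m)$ needed to form $\mathbf r$.

Restricting the deviations to the values they take at extreme points does not give a polynomial algorithm. For instance, let $D_1=0$, and let $\Delta_t=2^t$ and $D_t=2^{m+1}$ for $2\le t\le m$. Then $\delta_m$ takes $2^{m-1}$ distinct values at the vertices of $\operatorname{conv}(U_\Delta)$.

## 3. Chains of concave functions

Throughout this section $I=[\alpha,\beta]$ is an interval with integer endpoints, possibly a single point.

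**Definition 1.** A *chain* on $I$ is a sequence $(g_0,\dots,g_k)$ of functions $I\to\mathbb R$ such that:

(i) every $g_i$ is concave, and is affine on each interval $[h,h+1]\subseteq I$ with $h\in\mathbb Z$;

(ii) $g_j-g_i$ is nondecreasing whenever $i<j$.

The *envelope* of the chain is the function $\max_ig_i$.

A chain remains a chain if its members are restricted to a subinterval with integer endpoints. The same holds if one function satisfying (i) is added to all members. We need two further operations.

The first accounts for the correlation constraint. For an integer $\Delta\ge0$ and a continuous function $g$ on $I$, let $I^\Delta=[\alpha-\Delta,\beta+\Delta]$ and
$$g^\Delta(z)=\max\{g(z'):z'\in I,\ |z-z'|\le\Delta\},\qquad z\in I^\Delta.$$

**Lemma 2.** *If $(g_0,\dots,g_k)$ is a chain on $I$ with envelope $V$, then $(g_0^\Delta,\dots,g_k^\Delta)$ is a chain on $I^\Delta$ with envelope $V^\Delta$.*

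**Proof.** The statement about the envelope follows by exchanging two maxima.

Let $g$ satisfy (i), and let $\mu$ be an integer maximizer of $g$. By concavity,
$$g^\Delta(z)=\begin{cases}g(z+\Delta)&\text{if }z\le\mu-\Delta,\\ g(\mu)&\text{if }|z-\mu|\le\Delta,\\ g(z-\Delta)&\text{if }z\ge\mu+\Delta.\end{cases}\tag{6}$$
Let $\sigma(g)$ be the vector of slopes of $g$ on the unit intervals of $I$, listed from left to right. It is nonincreasing, with nonnegative entries to the left of $\mu$ and nonpositive entries to the right. By (6), $\sigma(g^\Delta)$ is obtained by appending $2\Delta$ zeros to $\sigma(g)$ and sorting in nonincreasing order. Hence $g^\Delta$ satisfies (i).

Condition (ii) says that $\sigma(g_i)\le\sigma(g_j)$ componentwise for $i<j$. Appending zeros to both vectors preserves this inequality. So does sorting, because the $h$-th largest entry of a vector is a nondecreasing function of each entry. Thus $\sigma(g_i^\Delta)\le\sigma(g_j^\Delta)$. □

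The second operation adds the convex kink in (4). Adding each of its two affine pieces to every member would double the number of functions. In a chain, only one member has to be duplicated.

**Lemma 3.** *Let $(g_0,\dots,g_k)$ be a chain on $I$ with envelope $V$. Let $\ell(z)=\omega(z-\rho)$, where $\omega\ge0$ and $\rho\in\mathbb R$. Let $\hat\rho$ be the point of $I$ closest to $\rho$, and choose $q$ with $g_q(\hat\rho)=V(\hat\rho)$. Then*
$$(g_0,\dots,g_q,\ g_q+\ell,\dots,g_k+\ell)\tag{7}$$
*is a chain on $I$ with envelope $V(z)+\omega(z-\rho)^+$.*

**Proof.** Since $\ell$ is affine, (i) holds whether or not $\rho$ is an integer. The difference of two consecutive members of (7) is either some $g_{j+1}-g_j$ or $\ell$, so (ii) holds. Every member of (7) is at most $V(z)+\omega(z-\rho)^+$. We show that this value is attained at each $z\in I$.

Suppose $z\le\rho$. Then $z\le\hat\rho$, and for $j>q$ we have
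$$g_j(z)-g_q(z)\le g_j(\hat\rho)-g_q(\hat\rho)\le0.$$
Hence $V(z)=g_j(z)$ for some $j\le q$, and this $g_j$ occurs in (7).

Suppose $z\ge\rho$. Then $z\ge\hat\rho$, and for $j<q$ we have
$$g_q(z)-g_j(z)\ge g_q(\hat\rho)-g_j(\hat\rho)\ge0.$$
Hence $V(z)=g_j(z)$ for some $j\ge q$, and $g_j+\ell$ occurs in (7). □

## 4. The separation problem

### 4.1. Correlation only

We first ignore the budget and consider runs that start from a period without deviation.

**Definition 4.** For $0\le i\le t\le m+1$, let $V_{it}(z)$ be the maximum of $\sum_{s=i+1}^tf_s(\delta_s)$ over all real vectors $(\delta_i,\dots,\delta_t)$ with $\delta_i=0$ and $\delta_t=z$ that satisfy (2) in periods $i+1,\dots,t$. Let $I_{it}$ be the set of $z$ for which such a vector exists.

We have $I_{ii}=\{0\}$ and $V_{ii}(0)=0$. For $t>i$,
$$I_{it}=I_{i,t-1}^{\Delta_t}\cap[-D_t,D_t],\qquad V_{it}=V_{i,t-1}^{\Delta_t}+f_t\ \text{ on }I_{it}.\tag{8}$$
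In particular, $I_{it}$ is an interval with integer endpoints that contains $0$.

**Lemma 5.** *The function $V_{it}$ is the envelope of a chain with $t-i+1$ members. Given $i$ and $L\le m+1-i$, all values $V_{it}(0)$ with $i<t\le i+L$, together with integer vectors attaining them, can be computed in strongly polynomial time $O(L^2\log(L+1))$.*

**Proof.** *Construction.* Start with the zero function on $\{0\}$. Given the chain for $V_{i,t-1}$, perform three steps:

1. Replace every member $g$ by $g^{\Delta_t}$.
2. Restrict every member to $I_{it}$ and add $w^o_t(r_t-z)$ to it.
3. Apply Lemma 3 with $\omega=w^u_t+w^o_t$ and $\rho=r_t$.

By Lemmas 2 and 3 and equations (4) and (8), the result is a chain with envelope $V_{it}$ and one more member.

*Integer solutions.* Every member $h$ of the new chain has the form $g^{\Delta_t}+\ell$ on $I_{it}$, where $g$ belongs to the previous chain and $\ell\le f_t$. With $h$ we record the index of $g$ and the integer maximizer $\mu$ used in (6). For an integer $z\in I_{it}$, formula (6) then gives in constant time an integer $z'\in I_{i,t-1}$ such that
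$$|z-z'|\le\Delta_t\qquad\text{and}\qquad h(z)\le g(z')+f_t(z).$$
Start from $z=0$ and a member attaining $V_{it}(0)$, and repeat this step back to period $i$. In time $O(L)$ we obtain a feasible integer vector whose cost is at least $V_{it}(0)$, and hence equal to it.

*Representation.* A member is stored through its domain, its value at the left endpoint, and its sequence of linear segments, each given by a length and a slope. The segments are kept from left to right in a balanced search tree, so they are also sorted by slope. Each node holds the total length and total rise of its subtree, and a lazily propagated increment for the slopes in that subtree. Each of the following then takes logarithmic time:

- evaluating the function at a point;
- adding an affine function;
- finding a segment endpoint $\mu$ that maximizes the function;
- inserting, shortening or deleting a segment.

*Running time.* By (6), Step 1 inserts into each member at most one segment, of length $2\Delta_t$ and slope $0$, and widens the domain. Step 2 deletes some segments, shortens at most two per member, and adds an affine function. Step 3 evaluates each member once, copies one member, and adds an affine function to some members.

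There are thus at most $L+1$ members, each with at most $L$ segments. Apart from deletions, one period costs $O(L\log(L+1))$. Insertions and copying create $O(L)$ segments per period, so there are $O(L^2)$ deletions in total. This proves the time bound.

*Size of the numbers.* Every slope is a sum of at most $L$ terms $w^u_s$ or $-w^o_s$. Every length is an integer bounded by $2\max_s(D_{s-1}+\Delta_s)$. The value of a member at an integer point is a sum of at most $L$ terms $y_s(\delta_s-r_s)$, with $y_s\in\{-w^o_s,w^u_s\}$ and $\delta_s$ an integer in $[-D_s,D_s]$. The only other evaluation points are the $r_s$. All numbers therefore have polynomial encoding length. □

**Theorem 6.** *SEP for $U_\Delta$ is solvable in strongly polynomial time $O(m^2\log(m+1))$.*

**Proof.** Apply Lemma 5 with $i=0$ and $L=m+1$. Since $V_{0,m+1}(0)$ is attained by an integer vector, it equals $W_{\mathbf x}(U_\Delta)$. □

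### 4.2. Cardinality and correlation

A period without deviation decouples the periods before it from those after it. The budget can therefore be handled separately from the chains, which gives our main result.

**Theorem 7.** *SEP for $U_{\Gamma\Delta}$ is solvable in strongly polynomial time $O(m\Gamma^2\log(\Gamma+1))$.*

**Proof.** Call a sequence $0=i_0<i_1<\dots<i_h=m+1$ *admissible* if $\sum_{l=1}^h(i_l-i_{l-1}-1)\le\Gamma$. We claim that
$$W_{\mathbf x}(U_{\Gamma\Delta})=\max\Big\{\sum_{l=1}^hV_{i_{l-1}i_l}(0):(i_0,\dots,i_h)\text{ admissible}\Big\}.\tag{9}$$

Let $\boldsymbol\delta$ be feasible for (5). The periods in which it vanishes, including the dummy ones, form an admissible sequence. The cost of $\boldsymbol\delta$ in periods $i_{l-1}+1,\dots,i_l$ is at most $V_{i_{l-1}i_l}(0)$. This proves "$\le$".

Conversely, take an admissible sequence and the integer vectors that Lemma 5 provides for its consecutive pairs. They all vanish at their endpoints, so they concatenate to an integer vector satisfying (2). Its nonzero entries lie outside the sequence, so there are at most $\Gamma$ of them. This proves "$\ge$".

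Only values $V_{ij}(0)$ with $j-i\le\Gamma+1$ occur in (9). We compute them by applying Lemma 5 for each $i=0,\dots,m$, with $L=\min\{\Gamma+1,m+1-i\}$. This takes time $O(m\Gamma^2\log(\Gamma+1))$.

Finally, for $0\le k\le\Gamma$, set $F(0,k)=0$ and
$$F(j,k)=\max_{\max\{0,\,j-1-k\}\le i<j}\Big\{F\big(i,k-(j-i-1)\big)+V_{ij}(0)\Big\},\qquad1\le j\le m+1.$$
The right-hand side of (9) is $F(m+1,\Gamma)$. The table has $O(m\Gamma)$ entries, each computed in time $O(\Gamma)$. Backtracking gives an optimal admissible sequence, and hence a maximizer of (5). □

When $\overline D$ is small, the recursion underlying [9] can also be accelerated. Let $G_t(k,z)$ be the largest cost of the first $t$ periods with $\delta_t=z$ and at most $k$ deviations. It equals $f_t(z)$ plus the maximum of $G_{t-1}(k',\cdot)$ over the integers in $[z-\Delta_t,z+\Delta_t]$, where $k'=k$ if $z=0$ and $k'=k-1$ otherwise. The standard sliding window technique finds these maxima in time $O(\overline D+1)$ for each pair $(t,k)$. The better of the two methods takes time $O(m\Gamma\min\{\overline D+1,\Gamma\log(\Gamma+1)\})$.

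**Corollary 8.** *For $U_\Delta$ and $U_{\Gamma\Delta}$, the LP relaxation of (1) is solvable in polynomial time.*

**Proof.** Every inequality (3) has encoding length polynomial in the input. For polyhedra with such a bound, polynomial separation implies polynomial optimization [6, Theorem 6.4.9]. Apply Theorems 6 and 7. □

### 4.3. General reallocation costs

Transfers may become more expensive as more agents are moved, or may carry a set-up charge. The worst case can still be computed, even when the costs are not convex.

**Theorem 9.** *Let $p\ge1$. Suppose each $f_t$ is given as an affine function plus at most $p$ terms $\omega(z-\rho)^+$, with rational data and with $\rho$ integer whenever $\omega<0$. Then (5) for $U_{\Gamma\Delta}$ is solvable in time $O(mp^2\Gamma^2\log(p\Gamma+1))$.*

**Proof.** In Step 2 of Lemma 5, add the affine part of $f_t$. In Step 3, process the other terms one at a time. A term with $\omega\ge0$ is handled by Lemma 3. A term with $\omega<0$ satisfies Definition 1(i) and is added to every member. This splits at most one segment per member and adds $\omega$ to a suffix of its slopes, which takes logarithmic time per member.

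Each new member again has the form $g^{\Delta_t}+\ell$ with $\ell\le f_t$, so integer solutions are recovered as before. Over $L$ periods there are at most $pL+1$ members, each with at most $(p+1)L$ segments. The time in Lemma 5 becomes $O(p^2L^2\log(pL+1))$. The proof of Theorem 7 uses no other property of $f_t$. □

For an integer schedule, a set-up charge $K$ for understaffing in period $t$ is represented by $K(z-r_t)^+-K(z-r_t-1)^+$.

## 5. The integer problem

### 5.1. Hardness

Both the nominal problem and the robust LP relaxation are polynomial. The robust integer problem is nevertheless hard, even with deviations of one agent.

**Theorem 10.** *For $U_\Delta$ and $U_{\Gamma\Delta}$, deciding whether the optimum of (1) is at most a given number is strongly NP-complete. Hardness holds with $D_t\in\{0,1\}$, all difference bounds equal to $1$, $w^u_t=w^o_t=2$ and $\Gamma=m$.*

**Proof.** *Membership in NP.* Suppose $\mathbf x$ has value at most $K$. The nominal realization gives $x_j\le\tilde b_t+K/w^o_t$ for every period $t$ of shift $j$. Thus $\mathbf x$ has polynomial encoding length, and Theorems 6 and 7 verify its value.

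*Construction.* Satisfiability is NP-complete when every variable occurs at most three times [15]. After repeatedly eliminating pure literals, each literal occurs at most twice. Let there be $N$ variables and $M$ clauses. We may assume $M\le2N$, as the formula is otherwise unsatisfiable.

Let $m=3N+M+2$. Variable $i$ owns periods $3i-1$, $3i$ and $3i+1$. Put $q_k=3N+1+k$ for $k=1,\dots,M+1$. Period $q_k$ represents clause $k$ for $k\le M$, and $q_{M+1}=m$. The nominal levels are
$$\tilde b_1=1,\qquad\tilde b_{3i-1}=2i-1,\qquad\tilde b_{3i}=\tilde b_{3i+1}=2i+1,\qquad\tilde b_{q_k}=2N+2-k.$$
Set $D_{3i-1}=D_{3i}=1$ for $i=1,\dots,N$, and $D_t=0$ elsewhere. The shifts are:

- $[t,m]$, for each $t\le3N+1$;
- $[3i-1,q_k]$, if clause $k$ contains the first positive occurrence of variable $i$;
- $[3i+1,q_k]$, if clause $k$ contains its second positive occurrence;
- $[3i,q_k]$, if clause $k$ contains its negation.

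Let $\gamma_{3i-1}=-1$ for $i=1,\dots,N$, and $\gamma_t=1$ elsewhere. The cost of a shift is the sum of $\gamma_t$ over its periods. Within a shift each $-1$ is followed by two entries $+1$, so all costs lie in $\{1,\dots,m\}$.

*The objective.* The only nontrivial difference constraints link periods $3i-1$ and $3i$. With $\mathbf r=\mathbf{Ax}-\tilde{\mathbf b}$, the objective of (1) is therefore
$$\boldsymbol\gamma^\top\tilde{\mathbf b}+\sum_{t\in T:\,D_t=0}(r_t+2|r_t|)+\sum_{i=1}^N\psi(r_{3i-1},r_{3i}),$$
where
$$\psi(u,v)=v-u+2\max\big\{|u-\delta|+|v-\delta'|:\ \delta,\delta'\in\{-1,0,1\},\ |\delta-\delta'|\le1\big\}.$$

Let $u,v$ be integers. If $uv\ge0$, the maximum is $|u|+|v|+2$. Then $\psi(u,v)\ge|u|+|v|+4$, and $\psi(u,v)=4$ exactly at $(0,0)$. If $uv<0$, the maximum is $|u|+|v|+1$. Then $\psi(u,v)\ge|u|+|v|+2\ge4$, and $\psi(u,v)=4$ exactly at $(1,-1)$.

Consequently, a schedule has value at most $\boldsymbol\gamma^\top\tilde{\mathbf b}+4N$ if and only if
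$$r_t=0\text{ whenever }D_t=0,\qquad(r_{3i-1},r_{3i})\in\{(1,-1),(0,0)\}\text{ for all }i.\tag{10}$$

*Equivalence.* Every shift starts by period $3N+1$ and ends at some $q_k$. Taking differences of consecutive entries of $\mathbf{Ax}$ shows that (10) is equivalent to the following conditions:

(a) exactly one agent starts in period $1$;

(b) for each $i$, the numbers of agents starting in periods $3i-1,3i,3i+1$ are $(1,0,1)$ or $(0,2,0)$;

(c) for each $k\le M$, exactly one agent has last period $q_k$.

Given such a schedule, set variable $i$ to true if its pattern in (b) is $(1,0,1)$, and to false otherwise. The agent with last period $q_k$ works a shift associated with a true literal of clause $k$. Hence the formula is satisfied.

Conversely, given a satisfying assignment, choose one true literal in each clause and assign one agent to the associated shift. Each literal occurs at most twice, so the starts prescribed by (b) for this assignment are not exceeded. Supply the remaining starts in (a) and (b) with the shifts $[t,m]$. The resulting schedule satisfies (a)–(c). □

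### 5.2. Rounding the LP relaxation

Corollary 8 yields a schedule whose error does not depend on the staffing levels, the deviations or the shift costs. Let
$$E=\frac14\sum_{t\in T}(w^u_t+w^o_t).$$

**Theorem 11.** *For $U_\Delta$ and $U_{\Gamma\Delta}$, one can compute in polynomial time a schedule whose value in (1) exceeds the optimum of the LP relaxation by at most $E$. For every $m$ there is an instance in which the integer and LP optima differ by exactly $E$.*

**Proof.** Compute an LP optimum $\mathbf x^*$ by Corollary 8, and write $(\mathbf{Ax}^*)_t=k_t+\theta_t$ with $k_t\in\mathbb Z$ and $0\le\theta_t<1$. Let $\eta_t(\mathbf x)=(\mathbf{Ax})_t-k_t$ and
$$Q=\{\mathbf x\ge0:\ 0\le\eta_t(\mathbf x)\le1,\ t\in T\}.$$
The columns of $\mathbf A$ have consecutive ones, so $\mathbf A$ is totally unimodular. Thus $Q$ is an integral polytope, and it contains $\mathbf x^*$. Define the affine function
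$$H(\mathbf x)=\sum_{t\in T}\Big(w^u_t\theta_t\big(1-\eta_t(\mathbf x)\big)+w^o_t(1-\theta_t)\eta_t(\mathbf x)\Big),$$
and compute a vertex $\hat{\mathbf x}$ of $Q$ minimizing $\mathbf c^\top\mathbf x+H(\mathbf x)$.

Since $\eta_t(\hat{\mathbf x})\in\{0,1\}$, we have $H(\hat{\mathbf x})=\sum_t\phi_t\big((\mathbf{Ax}^*-\mathbf A\hat{\mathbf x})_t\big)$. Each $\phi_t$ is subadditive, so $W_{\hat{\mathbf x}}(U)\le W_{\mathbf x^*}(U)+H(\hat{\mathbf x})$. By the choice of $\hat{\mathbf x}$,
$$\mathbf c^\top\hat{\mathbf x}+W_{\hat{\mathbf x}}(U)\le\mathbf c^\top\mathbf x^*+W_{\mathbf x^*}(U)+H(\mathbf x^*).$$
Finally, $H(\mathbf x^*)=\sum_t(w^u_t+w^o_t)\theta_t(1-\theta_t)\le E$.

For tightness, take one single-period shift of cost $1$ for each period. Let $\tilde b_t=D_t=1$, $\Delta_t=2$, $w^u_t=3$, $w^o_t=1$ and $\Gamma=m$. The problem decomposes by period, with cost $x+\max\{3(2-x),x\}$ in each. The real minimum is $3$, at $x=3/2$, and the integer minimum is $4$. The gap is $m=E$. □

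## 6. Other uncertainty sets

### 6.1. Correlation between arbitrary periods

Let $G$ be a graph on $T$ with nonnegative integer edge weights $\Delta_{st}$. Replace the difference constraints in (2) by $|\delta_s-\delta_t|\le\Delta_{st}$ for all edges $\{s,t\}$. Denote the resulting set by $U_G$, and by $U_{\Gamma G}$ when the cardinality constraint is imposed. The deviations in $U_G$ are the integer points of a smooth uncertainty set in the sense of [5].

The first part of the next theorem uses the preservation of supermodularity under partial maximization [14]. Lattice structure has been exploited in robust optimization before, for example in [7]. In the hardness proofs below we specify $\mathbf r$ directly, since any integer $\mathbf r$ arises from single-period shifts and sufficiently large nominal levels.

**Theorem 12.** *When $G$ is part of the input, SEP is solvable in strongly polynomial time for $U_G$, and is strongly NP-hard for $U_{\Gamma G}$.*

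**Proof.** Let $P$ be the polytope defined by the bounds and difference constraints on $\boldsymbol\delta$. Its constraint matrix is totally unimodular, so $P$ is integral. It is also closed under the componentwise maximum $\vee$ and minimum $\wedge$. For $S\subseteq T$, let
$$\Phi(S)=\max_{\boldsymbol\delta\in P}\Big\{\sum_{t\in T}w^o_t(r_t-\delta_t)+\sum_{t\in S}(w^u_t+w^o_t)(\delta_t-r_t)\Big\}.$$
By (4), $W_{\mathbf x}(U_G)=\max_S\Phi(S)$.

Let $\boldsymbol\delta$ and $\boldsymbol\delta'$ attain $\Phi(S)$ and $\Phi(S')$. Use $\boldsymbol\delta\vee\boldsymbol\delta'$ for $S\cup S'$ and $\boldsymbol\delta\wedge\boldsymbol\delta'$ for $S\cap S'$. The combined contribution of period $t$ is unchanged if $t$ lies in both sets or in neither, and it does not decrease otherwise. Hence
$$\Phi(S\cup S')+\Phi(S\cap S')\ge\Phi(S)+\Phi(S').$$

The submodular function $-\Phi$ can be minimized with a number of evaluations and arithmetic operations polynomial in $m$ [11]. Each evaluation is a linear program with a $\{0,\pm1\}$ matrix, which is solvable in strongly polynomial time [13]. An optimal vertex of $P$ for an optimal $S$ solves (5).

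For $U_{\Gamma G}$ we reduce from Clique [4]. Given a graph and an integer $k\ge2$, create a period with $D_v=1$ for each vertex $v$ and a period with $D_e=2$ for each edge $e$. Require $|\delta_e-\delta_v|\le1$ whenever $v$ is an endpoint of $e$. Set $r_t=1$, $w^o_t=1$ and $w^u_t=3m+1$ for all $t$, and let $\Gamma=k+\binom k2$.

The total overstaffing cost is at most $3m$. Understaffing occurs only in edge periods with $\delta_e=2$, and this value forces $\delta_v=1$ at both endpoints. Thus $W_{\mathbf x}(U_{\Gamma G})\ge(3m+1)\binom k2$ implies that at least $\binom k2$ edges have all their endpoints among at most $k$ vertices, which then form a $k$-clique. Conversely, a $k$-clique reaches this value with deviation $2$ on its edges, $1$ on its vertices and $0$ elsewhere. □

A call center open around the clock has a cyclic horizon, and this case remains tractable.

**Corollary 13.** *If $G$ is a cycle, SEP for $U_{\Gamma G}$ is solvable in strongly polynomial time.*

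**Proof.** If $\Gamma=m$, apply Theorem 12. Otherwise some period $t$ has $\delta_t=0$. For each choice of $t$, cut the cycle there and let the two copies of $t$ be the dummy periods. The proof of Theorem 7 is valid for any nonnegative integer difference bounds at the dummy periods. Add $f_t(0)$ to the resulting value and keep the best choice of $t$. □

### 6.2. A continuous budget

In [9] the cardinality constraint is written with binary indicators. Relaxing them replaces it by
$$\sum_{t:\,D_t>0}\frac{|\delta_t|}{D_t}\le\Gamma.\tag{11}$$
Theorem 7 does not survive this relaxation unless P = NP.

**Theorem 14.** *SEP for the set defined by (2) and (11) is NP-hard even for $\Gamma=1$, with either integer or real deviations.*

**Proof.** Take a Subset Sum instance [4] with positive even integers $e_1,\dots,e_N\le B$ and target $B$. Let $m=2N+1$, $w^u_t=5$ and $w^o_t=1$. Odd periods have $D_t=r_t=0$. For $i=1,\dots,N$, set $D_{2i}=B$, $r_{2i}=e_i/2$ and $\Delta_{2i}=\Delta_{2i+1}=e_i$.

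The constraints become $|\delta_{2i}|\le e_i$ and $\sum_i|\delta_{2i}|\le B$. For $|z|\le e_i$,
$$f_{2i}(z)-f_{2i}(0)=\max\{5z-3e_i,\,-z\}\le2|z|,$$
with equality exactly when $z\in\{0,e_i\}$. The optimum of (5) therefore reaches $\sum_tf_t(0)+2B$ if and only if some subset of the $e_i$ sums to $B$. □

## 7. Conclusions

Separation for the uncertainty set $U_{\Gamma\Delta}$ is strongly polynomial, which answers the question left open in [9]. Its number of operations does not grow with the size of the deviations, and the LP relaxation is polynomial as a result. For interval shifts without side constraints, the remaining difficulty lies in the integrality of the schedule. Exact optimization is strongly NP-hard, while an additive error of $\frac14\sum_t(w^u_t+w^o_t)$ is achievable in polynomial time.

We have not tested the algorithm computationally, and we do not claim that its dependence on $\Gamma$ is optimal. We also leave open the complexity of separation when the cardinality constraint is combined with difference bounds between periods at distance one and two.
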